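# The cost of fragmentation in a ride-sourcing market with partial platform-integration

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A third-party integrator lets a passenger request a ride from a chosen subset, or menu, of competing platforms. We determine how much matching friction then remains, for arbitrary menus and arbitrary caps on market shares. The model is spatial and stochastic, with Poisson requests, exponential trip times, fixed fleets and immediate dispatch. Demand and menus are exogenous, and no waiting-time function is assumed. Suppose that each platform's flows between zones can be balanced. We prove that, as demand $Q$ grows, the least cost of idle time, pick-ups and declined requests is of order $\Phi Q^{2/3}$, where $\Phi$ is the value of an explicit convex program. The constant factors do not depend on the number of platforms, the zones, the menus or the shares. For $I$ equal platforms in a homogeneous city, $\Phi=(I/m)^{1/3}$ with random menus of size $m$, and $\Phi=(\theta+(1-\theta)\sqrt I)^{2/3}$ when a fraction $\theta$ of passengers accept all platforms and the others one at random. If origins and destinations are independent and uniform, specializing the platforms by route can lower the exponent $1/3$ to $1/6$, but no further.

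## 1. Introduction

Competing ride-sourcing platforms divide the idle vehicles of a city among themselves, so that passengers are picked up from farther away. A third-party integrator offers a remedy that leaves the platforms independent: it shows one request to several fleets. Zhou et al. (2020) introduced an equilibrium model of this *platform-integration*. Their analysis treats two extremes, in which every passenger reaches either one platform or all of them. In both, pick-up time is an assumed function of the size of one pool of idle vehicles.

Actual markets lie in between. Passengers select some platforms and exclude others, some bypass the integrator, and some accept an upgrade to a better class of vehicle. Zhou et al. study bypassing numerically and leave subsets of platforms and upgrading open. Behind these cases lies one question: how much integration is needed to remove the cost of fragmentation while many platforms keep their shares?

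With overlapping menus there is no single pool to which a waiting-time function could be applied, and neither obvious dispatch rule settles the matter. Sending the nearest acceptable vehicle gives no control over shares, and it leaves gaps in the supply. Drawing a platform at random and then sending its nearest vehicle controls shares, but gives up the benefit of pooling.

This paper answers the question, up to constant factors, in a large market with immediate dispatch. Let $x_{ki}$ be the probability that a request of type $k$ goes to platform $i$. Within a zone, the friction caused by that platform is governed by the demand-weighted $3/2$-norm of $(x_{ki})_k$. Minimizing the sum of these norms gives an index $\Phi$. Theorem 1 shows that no policy has a cost of smaller order than $\Phi Q^{2/3}$, and that an explicit policy attains this order. Three consequences follow for a homogeneous city with $I$ platforms or vehicle classes.

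1. **Integration must be nearly universal.** With equal shares, the cost stays within a bounded factor of a monopolist's only if the fraction of passengers who use a single random platform is $O(I^{-1/2})$. Random menus of a common size must contain a fixed fraction of all platforms.
2. **Upgrading can suffice.** Suppose that $I$ ranked classes have equal demand and each may serve $1+\eta$ times its own demand, where $0<\eta\le1$. Then $\Phi$ is of order $\min\{I,1/\eta\}^{1/3}$.
3. **Geography removes at most half of the exponent.** With equal shares, single-platform menus and independent uniform trip ends, $\Phi\ge I^{1/6}$. A suitable division of routes attains this asymptotically.

These results concern matching cost for given demand and menus. We do not solve for equilibrium fares.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem, Section 4 its consequences, and Section 5 a numerical illustration. Section 6 concludes. Proofs are in the appendices.

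## 2. Literature review

Aggregate models of taxi and ride-sourcing markets usually take pick-up time to be inversely proportional to the square root of idle supply (Arnott, 1996; Castillo et al., 2017). Zhou et al. (2020) use an aggregate model to compare markets with and without an integrator, and Zhou et al. (2024) treat two platforms with heterogeneous passengers. Rosaia (2024) estimates the gains from multi-homing in New York.

A second line of work measures fragmentation directly. Séjourné et al. (2018) analyze the extra rebalancing cost when demand on a network of stations is split at random. Kondor et al. (2022) estimate the extra vehicles needed by uncoordinated operators. Zhang et al. (2022) find in simulations of pooled rides that spatial segregation of two platforms reduces the loss. Theorem 4 gives a limit to this effect in our setting.

The closest mathematical results concern a single fleet. Besbes et al. (2022) obtain the order $Q^{2/3}$ in a queueing model with a postulated pick-up time. Kanoria (2021) proves that the optimal matching distance with $n$ idle units in the plane is of order $n^{-1/2}$, when each matched unit is replaced at once at a random point. This needs proof because matching distorts the pattern of idle vehicles (Fielbaum et al., 2026). To our knowledge, no corresponding characterization is known for several fleets with overlapping menus and share constraints.

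Our policy borrows three ideas. Selecting a point with a prescribed law by a race of exponential clocks is the Poisson functional representation of Li and El Gamal (2018). Dispatching so that the law of the remaining supply stays tractable appears in Chang et al. (2018) and Gupta et al. (2019). Dyadic corrections that cancel across scales go back to Ajtai et al. (1984), and Kanoria (2021) also uses a dyadic hierarchy. The new step is to repeat the race indefinitely on the vehicles that earlier races leave behind.

## 3. Market model and optimal matching cost

### 3.1. Market with partial platform-integration

The city is the unit square, divided into $Z$ equal square zones. There are $I$ platforms and finitely many request types. Type $k$ has an origin zone $o(k)$, a destination zone $d(k)$ and a nonempty menu $S_k\subseteq\{1,\dots,I\}$. It makes up a fraction $p_k>0$ of demand. Platform $i$ has a share cap $\omega_i$. These data define a *market*. Caps that sum to one prescribe the market shares.

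**Assumption 1.** *Requests of type $k$ arrive as a Poisson process of rate $Qp_k$. Their origins and destinations are uniform in $o(k)$ and $d(k)$. Trip times are exponential with mean $T$ and are not known in advance. All these quantities are independent. Pick-up time equals Euclidean distance.*

A *policy* chooses a finite fleet size $N_i$ for each platform and the initial positions. When a request arrives, it either dispatches at once an idle vehicle of a platform on the menu, or declines the request. The vehicle becomes idle again at the destination. Idle vehicles may be repositioned at speed at most one. The policy may randomize and may use the entire past. In the long run, platform $i$ may serve at most $\omega_iQ$ requests per unit time in expectation.

Let $c>0$ be the cost of vehicle time, $\beta>0$ the passengers' value of time, and $b>0$ the surplus lost on a declined request. The cost of a policy is

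$$C=\limsup_{t\to\infty}\frac1t\,\mathbb E\big[c\,(\text{idle time})+(c+\beta)(\text{pick-up time})+b\,(\text{declined requests})\big],\tag{1}$$

where totals are taken over $[0,t]$ and each pick-up is charged at dispatch. Thus $C$ is the welfare lost to matching frictions. Let $C^*(Q)$ be its infimum over policies.

### 3.2. The fragmentation index

An *allocation* is an array $x_{ki}\ge0$ with $x_{ki}=0$ for $i\notin S_k$. It is *feasible* if, for all $k$, $i$ and $z$,

$$\sum_i x_{ki}=1,\qquad \sum_kp_kx_{ki}\le\omega_i,\qquad \sum_{k:\,o(k)=z}p_kx_{ki}=\sum_{k:\,d(k)=z}p_kx_{ki}.\tag{2}$$

The last condition balances each platform's flows, and is automatic when $Z=1$. Define

$$G_{iz}(x)=\sum_{k:\,o(k)=z}p_k\,x_{ki}^{3/2},\qquad F(x)=Z^{-1/3}\sum_{i,z}G_{iz}(x)^{2/3},\qquad \Phi=\min_{x\text{ feasible}}F(x).\tag{3}$$

Since $F$ is a sum of norms, (3) is a convex program.

**Theorem 1.** *Under Assumption 1, let $A_0=(3/\pi)^{1/3}c^{1/3}(c+\beta)^{2/3}$. There is a constant $A_1$, depending only on $c,\beta,b,T$, such that every market with a feasible allocation satisfies*

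$$A_0\,\Phi\ \le\ \liminf_{Q\to\infty}\frac{C^*(Q)}{Q^{2/3}}\ \le\ \limsup_{Q\to\infty}\frac{C^*(Q)}{Q^{2/3}}\ \le\ A_1\,\Phi.$$

*If no allocation is feasible, then $C^*(Q)/Q^{2/3}\to\infty$.*

See **Appendices B and C** for the proof.

The market is held fixed as $Q$ grows, but the constants are the same for all markets. The lower bound covers strategic as well as cooperative dispatching and repositioning. The upper bound requires the platforms to follow the integrator's policy.

### 3.3. The dispatch procedure

The main ingredient concerns one zone, rescaled to the unit square. A *token* is a point of the zone that belongs to a platform and stands for an idle vehicle. The *history* consists of the times, types and origins of the requests so far, and the platforms and positions of the tokens selected so far.

**Lemma 1.** *Let requests of type $k$ arrive at Poisson rate $\alpha_k$ with uniform origins. Let $x_{ki}\ge0$, $\sum_ix_{ki}=1$, $J\ge1$ and $n_i\ge2(1+J)^2$. There is an online procedure that, at each request, selects and removes at most one token and then creates some tokens at fresh independent uniform positions, with the following properties.*

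*(a) Between requests, given the history, the number of tokens of platform $i$ is Poisson with mean $n_i$.*

*(b) Given the history, a new request of type $k$ receives a token of platform $i$ with probability $(1-e^{-J})x_{ki}$.*

*(c) The long-run expected distance per unit time between requests and their tokens of platform $i$ is at most*

$$A_2\,n_i^{-1/2}\sum_k\alpha_kx_{ki}^{3/2},$$

*where $A_2$ is an absolute constant.*

See **Appendix A** for the proof.

The exponent $3/2$ has a simple meaning. A platform that needs to win a request only with probability $x$ can do so when its vehicle happens to lie within about $\sqrt{x/n_i}$. It then contributes about $x\sqrt{x/n_i}$ to the expected pick-up time.

## 4. Evaluating partial platform-integration

### 4.1. Impacts of menu size and adoption

Let $\Phi_0=Z^{-1/3}\sum_z\big(\sum_{k:\,o(k)=z}p_k\big)^{2/3}$. When total demand is balanced between zones, this is the index of a monopolist.

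**Theorem 2.**

*(a) Every market has $\Phi\ge\Phi_0$. Equality holds if and only if some feasible allocation depends on $k$ only through $o(k)$. In particular, it holds under full integration whenever total demand is balanced and $\sum_i\omega_i\ge1$.*

*(b) Let $Z=1$ and $\omega_i=1/I$. Suppose that a fraction $w_m$ of passengers have a uniformly random menu of size $m$. Then $\Phi_0=1$ and*

$$\Phi=I^{1/3}\Big(\sum_m w_m\,m^{-1/2}\Big)^{2/3}.$$

See **Appendix D** for the proof.

Menus of size $m$ give $\Phi=(I/m)^{1/3}$. A second option for every passenger therefore gains only a constant factor. This contrasts with manufacturing, where a little flexibility yields most of the benefit (Jordan and Graves, 1995).

In the mixed market, a fraction $\theta$ of passengers accept all platforms and the rest use one. Then

$$\Phi=\big(\theta+(1-\theta)\sqrt I\big)^{2/3}.$$

This is decreasing and concave in $\theta$, so the last adopters reduce the index most.

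### 4.2. Impacts of service upgrading

Let $K$ be the type of a random request, and let $O=o(K)$ and $D=d(K)$. Given an allocation, let $U$ be the serving platform, so that $\Pr(U=i\mid K=k)=x_{ki}$. Write $H$ for entropy in natural units.

**Lemma 2.** *If $O$ is uniform, every feasible allocation satisfies $F(x)^3\ge e^{H(U\mid O)-H(U\mid K)}$.*

Now regard the platforms as vehicle classes, with class 1 the best. A passenger who books class $j$ accepts any class $i\le j$.

**Theorem 3.** *Let $Z=1$, $p_j=1/I$, $S_j=\{1,\dots,j\}$ and $\omega_i=(1+\eta)/I$, where $0<\eta\le1$. Then*

$$\tfrac13\min\{I,1/\eta\}^{1/3}\le\Phi\le5\min\{I,1/\eta\}^{1/3}.$$

See **Appendix E** for both proofs.

With a fixed slack $\eta$, the cost of fragmentation is therefore bounded however many classes are offered.

### 4.3. Impacts of geographic specialization

Menus may depend on the route, so platforms can also gain density by specializing. Let $I_c=e^{H(U)}$ be the effective number of platforms in the city. Let $I_r=e^{H(U\mid O,D)}$ be the effective number on a route.

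**Theorem 4.** *Let $O$ and $D$ be independent and uniform, and let every menu contain at most $m$ platforms.*

*(a) Every feasible allocation satisfies*

$$F(x)\ge\max\big\{(I_cI_r/m^2)^{1/6},\ (I_c/m)^{1/6}\big\}.$$

*In particular, $\Phi\ge(I/m)^{1/6}$ when $\omega_i=1/I$.*

*(b) For every prime power $q$ and integer $r\ge m$, there is such a market with $I=rq(q+1)$ and $\omega_i=1/I$ that has a feasible allocation with $I_c=I$, $I_r\ge r$ and*

$$F(x)=(1+1/q)^{1/6}\,(Ir/m^2)^{1/6}.$$

*For $r=m$ this gives $\Phi\le(1+1/q)^{1/6}(I/m)^{1/6}$.*

See **Appendix F** for the proof.

Without an integrator ($m=1$), the index is at least that of $\sqrt{I_cI_r}$ unspecialized platforms. Even if nearly every route is given to a single platform, a factor $I^{1/6}$ remains. Full integration removes this factor while all platforms serve all routes.

## 5. Numerical illustration

Table 1 evaluates the formulas for twelve equal platforms in a homogeneous city.

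**Table 1.** The index for $I=12$.

| Market | $\Phi$ |
|---|---|
| No integration, random split | 2.29 |
| Random menus of two platforms | 1.82 |
| Half of passengers use the integrator | 1.71 |
| No integration, routes divided as in Theorem 4(b) with $q=3$ | 1.59 |
| Random menus of six platforms | 1.26 |
| 90% of passengers use the integrator | 1.16 |
| Full integration | 1.00 |

Our ratio $A_1/A_0$ is large, so Theorem 1 does not establish these numbers as exact cost ratios. The idealization behind the usual square-root law gives a closer benchmark. Suppose that, at every request, the idle vehicles of platform $i$ formed a fresh planar Poisson pattern of density $Zn_{iz}$, with the nearest at distance $r_i$. Dispatch the platform that minimizes $n_{iz}r_i^2/x_{ki}$. Platform $i$ then wins with probability $x_{ki}$, at mean distance $\frac12\sqrt{x_{ki}/(Zn_{iz})}$. Optimizing over $n$ and $x$ gives $(3\sqrt\pi/4)^{2/3}\approx1.21$ times the lower bound $A_0\Phi Q^{2/3}$, in every market. None of our theorems uses this idealization.

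## 6. Conclusions

In a large market with immediate dispatch and balanced flows, one convex program determines the matching cost of any pattern of partial integration, up to factors independent of that pattern. Full integration recovers the monopoly order of cost. Small random menus, partial adoption and specialization by route each leave a loss that grows with the number of platforms.

Several questions remain: (1) the exact constant in Theorem 1; (2) queued requests and dispatch to vehicles that are still occupied, which may change the index; (3) trip times that depend on distance, and demand that requires large-scale empty rebalancing; (4) the equilibrium choice of fares and menus.

## Appendix A. Proof of Lemma 1

Here $\lesssim$ denotes inequality up to an absolute constant. We describe the procedure for one platform $i$, and write $n=n_i$ and $v_k=x_{ki}/n$. The platform takes part only in requests with $v_k>0$.

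**Step 1. State.** Bisect the square repeatedly, alternating between the coordinate directions. A cell $P$ of level $\ell$ has area $|P|=2^{-\ell}$ and diameter at most $2R_\ell$, where $R_\ell=2^{-\ell/2}$. Stop at a level $L$ with $2^{-L}<v_k$ for all positive $v_k$, and call its cells *leaves*. For a function $u$, let $u_P$ be its average on $P$. Let $u_\ell$ be the function equal to $u_P$ on each cell $P$ of level $\ell$.

Each token has a fixed position and an *address*. The address is a leaf, initially the one containing the position. The procedure also keeps a positive function $u$, constant on leaves, with $\int u=1$. Initially $u\equiv1$, and the tokens form a Poisson process of intensity $n$.

**Step 2. Procedure.** Suppose a request of type $k$ arrives at $y$, and put $v=v_k$. For $s\in[0,J]$ let $\kappa(s)=2(1+s)^2$, so that $\int_0^Jds/\kappa(s)\le1/2$. Call a cell *$s$-admissible* if

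$$|P|\min\{1,u_P\}^8\ge\kappa(s)\,v.\tag{4}$$

The whole square is admissible, and no leaf is. Starting from the square, split a cell whenever both of its children are admissible. This produces a partition $\mathcal P_s$. Its cells and their ancestors are admissible, and each of its cells has an inadmissible child. Let $P(s)\in\mathcal P_s$ contain $y$, and set

$$\zeta(s)=\frac{v}{|P(s)|\,u_{P(s)}}\le\frac1{\kappa(s)},\qquad \mu^s=\zeta(s)\,u\,\mathbf 1_{P(s)}.$$

Note that $\int\mu^s=v$.

Give each token an independent clock with density $\zeta(s)\mathbf 1\{\text{address}\subset P(s)\}$ on $[0,J]$. With the remaining probability the clock never rings. Select the token that rings first among all platforms. Let $\sigma$ be its ringing time, with $\sigma=J$ if none rings. Every participating platform then creates a Poisson number of tokens with mean $x_{ki}\sigma$, and replaces its $u$ by

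$$u^+=u-\mu+v\sigma,\qquad\mu=\int_0^\sigma\mu^s\,ds.\tag{5}$$

We have $\int u^+=1$ and $u^+\ge u/2$.

Between requests, $u$ follows the linear equation

$$\frac{du}{dt}=g:=\gamma\sum_{\ell=1}^L\frac{u_{\ell-1}-u}{R_\ell},\qquad\gamma=2A_3\sum_k\alpha_kv_k^{3/2},\tag{6}$$

where $A_3$ is the absolute constant in (9) below. This preserves $\int u$ and does not decrease $\min u$. Let $f$ be a flow between leaf centres, of minimum Euclidean cost, whose net inflow to each leaf $P$ is $\int_Pg$. Each address jumps independently from $P$ to $P'$ at rate $f(P,P')/(|P|u_P)$.

**Step 3. Proof of (a) and (b).** Enlarge the history by the past values of $\sigma$ and the addresses of the selected tokens. It then determines $u$. We claim that, given this history, the (position, address) pairs of the platforms form independent Poisson processes, with mean number $n|P|u_P$ at address $P$.

The claim holds initially. Independent jumps preserve the Poisson property, and $n|P|u_P$ solves their forward equation by the choice of $f$.

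At a request, the ringing times of platform $i$ form a Poisson process of rate $n\int\mu^s=x_{ki}$. These rates sum to one. Hence $\sigma$ is a unit exponential truncated at $J$, and platform $i$ wins at time $s$ with density $x_{ki}e^{-s}$, independently of $y$ and the past. Restrictions of a Poisson process to disjoint sets are independent. So, given $\sigma$ and the winner, the tokens that have not rung are Poisson with address intensity $n(u-\mu)$. The new tokens add intensity $nv\sigma$, in agreement with (5). This proves the claim, and with it (a) and (b).

**Step 4. Control of $u$.** Define

$$\psi(w)=w^2+w^{-4},\qquad\Psi_\ell=\int\psi(u_\ell),\qquad\Psi=\Psi_L,\qquad V=\sum_{\ell=1}^LR_\ell\Psi_\ell.$$

By Jensen's inequality, $2=\Psi_0\le\Psi_1\le\dots\le\Psi$. We show that

$$\frac1t\int_0^t\mathbb E\Psi\le4\qquad\text{for all }t>0.\tag{7}$$

Under (6), convexity gives

$$\frac{d\Psi_\ell}{dt}\le\gamma\sum_{j=1}^{\ell}\frac{\Psi_{j-1}-\Psi_\ell}{R_j}\le\gamma\,\frac{\Psi_{\ell-1}-\Psi_\ell}{R_\ell}.$$

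Therefore $dV/dt\le\gamma(2-\Psi)$.

At a request, fix $u$, $v$ and $\sigma$, and average over the uniform origin $y$. On $P\in\mathcal P_s$ we have $\mathbb E_y\mu^s=vu/u_P$. Thus

$$\bar u:=\mathbb E_yu^+=u+\int_0^\sigma\frac{u^s-u}{\kappa(s)}\,ds,\qquad\text{where } u^s=u+\frac{\kappa(s)v}{u_P}(u_P-u)\text{ on }P\in\mathcal P_s.$$

By (4), $\kappa(s)v/u_P\le1$, so on $P$ the function $u^s$ is a convex combination of $u$ and $u_P$. This leaves the averages on unions of cells of $\mathcal P_s$ unchanged. At finer levels, Jensen's inequality shows that it does not increase $\int_P\psi(u_\ell)$. Hence $V(u^s)\le V(u)$. Since $\bar u$ is a convex combination of $u$ and the $u^s$, also $V(\bar u)\le V(u)$.

Both $u^+$ and $\bar u$ are at least $u/2$. Moreover, $\psi''$ is decreasing and $\psi''(w/2)\lesssim\psi(w)/w^2$. Expand $V$ around $\bar u$, where the linear term has mean zero. Using $\operatorname{Var}_y\mu_\ell\le\sigma\int_0^\sigma\mathbb E_y(\mu^s_\ell)^2ds$, we obtain

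$$\mathbb E_yV(u^+)-V(u)\lesssim\sigma\int_0^\sigma\Big[\sum_{\ell=1}^LR_\ell\int\frac{\psi(u_\ell)}{u_\ell^2}\,\mathbb E_y(\mu_\ell^s)^2\Big]ds.\tag{8}$$

We bound the bracket cell by cell. By (4), an admissible cell has $|P|\ge v$ and $u_P^{-2}\le(|P|/v)^{1/4}$.

*Cells of $\mathcal P_s$ and their ancestors.* On such a cell $P$, of level $\ell$, the function $\mu_\ell^s$ equals $v/|P|$ with probability $|P|$ and is otherwise zero. The cell contributes

$$v^2|P|^{-1/2}u_P^{-2}\cdot|P|\psi(u_P)\le v^{3/2}(v/|P|)^{1/4}\cdot|P|\psi(u_P).$$

The last factors sum to at most $\Psi$ on each level. The factors $(v/|P|)^{1/4}\le1$ are geometric across levels. The total is $\lesssim v^{3/2}\Psi$.

*Cells strictly inside some $P\in\mathcal P_s$.* On these, $\mu_\ell^s=vu_\ell/(|P|u_P)$ with probability $|P|$ and is otherwise zero. Their levels satisfy $\sum R_\ell\lesssim|P|^{1/2}$. Together they contribute

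$$\lesssim v^2|P|^{-1/2}u_P^{-2}\int_P\psi(u)\le v^{3/2}\int_P\psi(u).$$

The total over $P$ is again $\lesssim v^{3/2}\Psi$.

Since $\mathbb E\sigma^2\le2$, (8) yields an absolute constant $A_3$ such that

$$\mathbb E[V(u^+)\mid u,k]-V(u)\le A_3v_k^{3/2}\Psi.\tag{9}$$

By the choice of $\gamma$, the total drift of $V$ is at most $\gamma(2-\Psi/2)$. All expectations are finite on bounded time intervals, because $u\le2^L$ and $\min u$ at most halves at each request. The function $V$ starts at its minimum, so Dynkin's formula gives (7).

**Step 5. Proof of (c).** The distance from a request to its token is at most the sum of three terms: $R_L$, the diameter of $P(\sigma)$, and the distance travelled by the token's address. We show that each has expected rate $\lesssim n\gamma$. This suffices, since $n\gamma=2A_3n^{-1/2}\sum_k\alpha_kx_{ki}^{3/2}$.

For the first term, $R_L\le v_k^{1/2}$ and $\sum_k\alpha_kx_{ki}v_k^{1/2}\lesssim n\gamma$.

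For the second, let $P'$ be an inadmissible child of $P\in\mathcal P_s$. Then

$$|P|^{1/2}\le(2\kappa(s)v)^{1/2}\psi(u_{P'}),\qquad|P|\,\psi(u_{P'})\le2\int_P\psi(u).$$

Hence $\mathbb E_y\operatorname{diam}P(s)\lesssim(1+s)v^{1/2}\Psi$. Integrate against $x_{ki}e^{-s}ds$, sum over arrivals and apply (7).

For the third, the addresses of all tokens together move at conditional expected rate at most $n\big(W(g)+2R_L\|g\|_1\big)$. Here $W(g)$ is the least cost of transporting $g^-$ to $g^+$, and the second term accounts for rounding to leaf centres. By (6), $R_L\|g\|_1\lesssim\gamma$.

To bound $W(g)$, write $u-1=\sum_P\Delta_Ph_P$, where $h_P$ equals $1$ and $-1$ on the two children of $P$. Then

$$g=-\gamma\sum_P\Gamma_P\Delta_Ph_P,$$

where $\Gamma_P=\sum_{j=1}^{\ell+1}R_j^{-1}\lesssim|P|^{-1/2}$ for $P$ of level $\ell$. Integrating $h_P$ along the direction of the split gives a vector field $\tau_P$, supported in $P$, with $\operatorname{div}\tau_P=h_P$ and $|\tau_P|\le|P|^{1/2}$. Kantorovich duality says that $W(g)$ is the supremum of $\int\varphi g$ over 1-Lipschitz $\varphi$. Integration by parts therefore gives

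$$W(g)\le\gamma\Big\|\sum_P\Gamma_P\Delta_P\tau_P\Big\|_2.$$

At any fixed time, the law of $u$ is invariant under exchanging the two children of a cell $P'$, together with their subdivisions. Indeed, the initial state, the law of $y$ and rules (4)–(6) all respect this exchange. The exchange reverses $\Delta_{P'}$ and preserves $\Delta_P$ for every $P\supsetneq P'$. Hence $\mathbb E\Delta_P\Delta_{P'}=0$ for distinct nested cells. Fields of disjoint cells are orthogonal, so

$$\mathbb EW(g)^2\lesssim\gamma^2\sum_P|P|\,\mathbb E\Delta_P^2=\gamma^2\,\mathbb E\!\int(u-1)^2\le\gamma^2\,\mathbb E\Psi.$$

By (7), the time average of $\mathbb EW(g)$ is $\lesssim\gamma$. ∎

## Appendix B. Proof of Theorem 1: lower bound

In this appendix and the next, $O(\cdot)$ and $o(\cdot)$ may depend on the market.

Take any sequence $Q\to\infty$ and policies with $C=O(Q^{2/3})$. For each policy, choose a horizon $t\ge\sum_iN_i$ over which the expected cost rate is at most $C+1$ and platform $i$ serves at expected rate at most $\omega_iQ+1$. All rates below are expected averages over $[0,t]$.

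Let $n_{iz}$ be the average number of idle vehicles of platform $i$ in zone $z$. Let $Qp_kx^Q_{ki}$ be the rate of type-$k$ requests served by vehicles of platform $i$ that are in $o(k)$ when dispatched. Pass to a subsequence along which $x^Q\to x$.

**The limit is feasible.** Put $\delta=Q^{-1/6}$. A request not counted in $x^Q$ is declined, has a pick-up longer than $\delta$, or starts within $\delta$ of a zone boundary. These events have rates $O(Q^{2/3})$, $O(Q^{2/3}/\delta)$ and $O(\delta Q)$, all of which are $o(Q)$. Thus $\sum_ix_{ki}=1$. The menu and share constraints pass to the limit.

For balance, let $\varphi(y)=\min\{1,\operatorname{dist}(y,\mathbb R^2\setminus z)/\delta\}$. Sum $\varphi$ over the vehicles of platform $i$, counting a dispatched vehicle at its passenger's destination. This sum stays in $[0,N_i]$. Pick-ups and repositioning change it at rate $O(Q^{2/3}/\delta)$. Hence $\varphi(\text{destination})-\varphi(\text{origin})$, summed over the platform's trips, has rate $o(Q)$. Replacing $\varphi$ by the indicator of $z$ changes this rate by $O(\delta Q)$. So $x$ satisfies (2). This also proves the last sentence of the theorem.

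**The cost.** Let $z=o(k)$. Type-$k$ requests arrive within distance $r$ of an idle platform-$i$ vehicle in $z$ at rate at most $Qp_kZ\pi r^2n_{iz}$. The requests counted in $x_{ki}^Q$ therefore generate pick-up time at rate at least

$$Qp_k\int_0^\infty\big(x_{ki}^Q-Z\pi r^2n_{iz}\big)^+dr=\frac{2Qp_k(x_{ki}^Q)^{3/2}}{3\sqrt{\pi Zn_{iz}}}.$$

If $n_{iz}=0$, then $x^Q_{ki}=0$ and the term is omitted. Since $cn+a/\sqrt n\ge3c^{1/3}(a/2)^{2/3}$ for $a\ge0$,

$$C+1\ge\sum_{i,z}\Big(cn_{iz}+\frac{2(c+\beta)QG_{iz}(x^Q)}{3\sqrt{\pi Zn_{iz}}}\Big)\ge A_0F(x^Q)\,Q^{2/3}.$$

Finally, $F(x^Q)\to F(x)\ge\Phi$. ∎

## Appendix C. Proof of Theorem 1: upper bound

Let $x$ attain $\Phi$, and consider only pairs $(i,z)$ with $G_{iz}>0$. By balance, $x$ sends platform $i$ to no other zone. For large $Q$, run the procedure of Lemma 1 in every zone with

$$\alpha_k=Qp_k,\qquad J=\ln Q,\qquad n_{iz}=Z^{-1/3}(QG_{iz})^{2/3}.$$

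Then $\sum n_{iz}=\Phi Q^{2/3}$. Zones have side $Z^{-1/2}$, so the total rate of distance from requests to tokens is at most $A_2\Phi Q^{2/3}$.

By Lemma 1(b) and balance, the selections of platform $i$ for trips from $z$, and those for trips to $z$, form Poisson streams of the same rate

$$a_{iz}=(Q-1)\sum_{k:\,o(k)=z}p_kx_{ki}.$$

Put $B=\lceil\sqrt Q\rceil$ and $M_{iz}=\lceil a_{iz}T\rceil+B$.

**Step 1. An auxiliary system.** We first allow vehicles to be created, deleted and moved instantly. A vehicle of platform $i$ is *attached* to a zone $z$ in one of three states:

- it is an idle *token* in $z$;
- it is *inbound*, picking up or carrying a passenger bound for $z$;
- it is idle in the *reserve* of $z$.

Keep also an integer counter $Y_{iz}$ between $M_{iz}+\lceil2n_{iz}\rceil$ and $M_{iz}+\lceil2n_{iz}\rceil+B$, initially uniform on this range. At each request, do the following.

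1. If a token of platform $i$ is selected, attach its vehicle to the destination zone $z$. If fewer than $M_{iz}$ vehicles are inbound, it serves the request and then joins the reserve at the destination point. Otherwise the request is *blocked*, and the vehicle moves instantly to that point and joins the reserve.
2. If the vehicle changed zones, increase the counter of its new zone by one and decrease that of its old zone by one. Suppress any step that would leave the range.
3. Create or delete reserve vehicles so that the number attached to each $(i,z)$ is $\max\{Y_{iz},\text{inbound}+\text{tokens}\}$, counting the tokens about to be created. Created vehicles have independent uniform positions. Then take the new tokens from the reserve.

Initialize the reserves by the same rule, and always choose among reserve vehicles by seniority. The position of a reserve vehicle is uniform in its zone and affects nothing in this system until it becomes a token. New tokens therefore have fresh uniform positions, as Lemma 1 requires.

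**Step 2. Creations and deletions.** Each counter is a symmetric random walk in its uniform stationary law, so steps are suppressed at rate $O(Q/B)$. The excess of attached vehicles over $Y_{iz}$ is at most $(\text{tokens}-2n_{iz})^+$. By Lemma 1(a), its mean is exponentially small in $Q^{2/3}$. At a request, the number of creations and deletions is at most the number of suppressed steps plus the excesses before and after. Their total rate is therefore $O(\sqrt Q)$.

**Step 3. Blocking.** Fix $(i,z)$ and drop the indices. Let $X$ be the number of inbound vehicles, of which $\Pi$ are still picking up. Relative to the history together with past trip completions, $X$ rises at rate $a$ when $X<M$ and falls at rate $(X-\Pi)/T$.

Take time averages over $[0,t]$, and let $\rho_h$ be the average probability that $X=h$. Counting the crossings between $h-1$ and $h$ gives

$$a\rho_{h-1}=\big(h\rho_h-\mathbb E[\Pi;X=h]\big)/T,$$

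with an error of at most $1/t$. For $h>M-B\ge aT$ it follows that $a\rho_h\le a\rho_{h-1}+\mathbb E[\Pi;X=h]/T+1/t$. Some $h\in[M-B,M]$ has $\rho_h\le1/B$. Summing from there to $M$ bounds the blocking rate:

$$a\rho_M\le a/B+\mathbb E\Pi/T+B/t.$$

The sum of the averages $\mathbb E\Pi$ over $(i,z)$ is at most the rate of pick-up time. Hence the total long-run blocking rate is at most $A_2\Phi Q^{2/3}/T+O(\sqrt Q)$.

**Step 4. A fixed fleet.** Give platform $i$ a real fleet of size

$$N_i=\sum_z\big(M_{iz}+\lceil2n_{iz}\rceil+B\big).$$

Pair real and auxiliary vehicles of the same platform whenever both are unpaired. A pair lasts until its auxiliary vehicle is deleted. An auxiliary vehicle lacks a partner only when some excess in Step 2 is positive, so requests meet such vehicles at rate $o(1)$.

In a *synchronized* pair, the real vehicle does exactly what its partner does. A pair is unsynchronized when it is formed and after an instant move. Requests served by synchronized pairs are served in reality. All others are declined, and any trip times needed by the auxiliary system are simulated.

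When the auxiliary vehicle of an unsynchronized pair is dispatched, the real one drives empty towards the destination. If the simulated trip lasts longer than $\sqrt2$, the real vehicle arrives first, and the pair is synchronized from the end of that trip. Each unsynchronized spell thus costs at most $e^{\sqrt2/T}$ requests in expectation. The number of spells is at most $\sum_iN_i$ plus the numbers of deletions and blocked requests. Requests that receive no token arrive at rate $Qe^{-J}=1$.

The long-run rate $\Lambda$ of declined requests therefore satisfies

$$\Lambda\le\big(1+e^{\sqrt2/T}\big)A_2\Phi Q^{2/3}/T+O(\sqrt Q).$$

Menus and share caps are respected because $x$ is feasible. By vehicle conservation, the average number of vehicles that are idle or picking up is at most

$$\sum_iN_i-T(Q-\Lambda)\le2\Phi Q^{2/3}+T\Lambda+O(\sqrt Q).$$

Substituting in (1) gives $C\le A_1\Phi Q^{2/3}+O(\sqrt Q)$, where

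$$A_1=2c+A_2\Big(\beta+(c+b/T)\big(1+e^{\sqrt2/T}\big)\Big).\qquad∎$$

## Appendix D. Proof of Theorem 2

(a) In zone $z$, use the norm $\|y\|=\big(\sum_{k:\,o(k)=z}p_k|y_k|^{3/2}\big)^{2/3}$. Minkowski's inequality gives $\sum_i\|x_{\cdot i}\|\ge\|\mathbf 1\|$. Equality holds exactly when each $x_{\cdot i}$ is a multiple of $\mathbf 1$. Summing over zones proves the first two claims. Under full integration, take $x_{ki}=\omega_i/\sum_j\omega_j$.

(b) The feasible set and $F$ are convex and invariant under permutations of the platforms. Averaging over permutations shows that an invariant allocation is optimal. Such an allocation divides each request equally over its menu. A platform belongs to a random menu of size $m$ with probability $m/I$, so $G_i=I^{-1}\sum_mw_mm^{-1/2}$. Then $\Phi=IG_i^{2/3}$ is the stated value. ∎

## Appendix E. Proofs of Lemma 2 and Theorem 3

**Lemma 2.** Since $O$ is uniform, $F(x)=\sum_i\mathbb E\big[\mathbb E[x_{Ki}^{3/2}\mid O]^{2/3}\big]$. Let $\bar x_i(O)=\mathbb E[x_{Ki}\mid O]$. Hölder's inequality gives

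$$\mathbb E[x_{Ki}^{4/3}\mid O]\le\mathbb E[x_{Ki}^{3/2}\mid O]^{2/3}\,\bar x_i(O)^{1/3}.$$

Hence $F(x)\ge\mathbb E\big[(x_{KU}/\bar x_U(O))^{1/3}\big]$. The logarithm of the ratio has mean $H(U\mid O)-H(U\mid K)$, and Jensen's inequality completes the proof. ∎

**Theorem 3, lower bound.** The caps give $\Pr(U=i)\le(1+\eta)/I$, so $H(U)\ge\ln(I/2)$. Subtracting an independent uniform variable on $(0,1)$ from $U$ gives a positive variable with density at most $(1+\eta)/I$. Hence $\mathbb EU\ge\frac12+\frac I{2(1+\eta)}$.

Since $\mathbb EK=(I+1)/2$, the nonnegative integer $K-U$ has mean at most $\eta I/2$. The geometric law maximizes entropy for a given mean, so

$$H(U\mid K)\le H(K-U)\le1+\ln(1+\eta I/2).$$

Lemma 2 now gives $\Phi^3\ge I/\big(e(2+\eta I)\big)\ge\min\{I,1/\eta\}/(3e)$.

**Theorem 3, upper bound.** Let $\xi$ and $\chi$ be independent and uniform on $(0,I]$ and $[1/(1+\eta),1]$. Set $K=\lceil\xi\rceil$ and $U=\lceil\chi\xi\rceil\le K$. The density of $\chi\xi$ is at most $(1+\eta)/I$, so this allocation is feasible.

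Given $\xi$, the product $\chi\xi$ is uniform on an interval of length at least $\eta\xi/2$. Also, $U=i$ requires $\xi>i-1$. Therefore $x_{ji}\le\epsilon_i:=\min\{1,2/(\eta(i-1))\}$, with $\epsilon_1=1$. It follows that $G_i\le(2/I)\epsilon_i^{1/2}$, and

$$F(x)\le(2/I)^{2/3}\sum_i\epsilon_i^{1/3}\le\min\big\{2^{2/3}I^{1/3},\ 2^{2/3}+3\eta^{-1/3}\big\}\le5\min\{I,1/\eta\}^{1/3}.\qquad∎$$

## Appendix F. Proof of Theorem 4

(a) Balance says that $(U,O)$ and $(U,D)$ have the same law. Hence $H(O,D\mid U)\le2H(O\mid U)$. Since $H(O,D)=2H(O)$, the chain rule turns this into

$$H(U\mid O)\ge\tfrac12H(U)+\tfrac12H(U\mid O,D).$$

We also have $H(U\mid K)\le\ln m$ and $H(U\mid K)\le H(U\mid O,D)$. So $H(U\mid O)-H(U\mid K)$ is at least $\frac12\ln(I_cI_r/m^2)$, and at least $\frac12\ln(I_c/m)$. Now apply Lemma 2. Caps $\omega_i=1/I$ force $I_c=I$.

(b) Take $Z=q^2$, and identify the zones in any way with the points of the affine plane over the field with $q$ elements. This plane has $q(q+1)$ lines of $q$ points each. Every point lies on $q+1$ lines, and two distinct points lie on exactly one. Assign $r$ platforms to each line.

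A request with $O\ne D$ uses the line through these two points. A request with $O=D$ uses a uniformly random line through that point. Its menu is a uniformly random set of $m$ platforms of the line, and the allocation divides it equally among them.

The construction is symmetric in $O$ and $D$, so flows are balanced. Given $O$, each line through it is used with probability

$$\frac{q-1}{q^2}+\frac1{q^2(q+1)}=\frac1{q+1}.$$

Thus all shares equal $1/I$. Given the route and its line, $U$ is uniform on $r$ platforms, so $I_r\ge r$.

In each zone $(q+1)r$ platforms are active, and each is on the menu with probability $m/((q+1)r)$. Therefore

$$F(x)=\frac{(q+1)r}{m}\Big(\frac m{(q+1)r}\Big)^{2/3}=\Big(\frac{(q+1)r}m\Big)^{1/3}=\Big(1+\frac1q\Big)^{1/6}\Big(\frac{Ir}{m^2}\Big)^{1/6}.\qquad∎$$
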